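# Tight Communication Bounds for Pure Exploration in Asynchronous Federated Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-confidence best arm identification by $M$ agents that become active in an arbitrary order and exchange messages with a server. Wang et al. (2024) solve the $K$-armed problem of complexity $H$ with $\tau=O(H\log(H/\delta))$ samples and $O(MK\log\tau)$ messages. We reach the same sample complexity with $O(M\min\{\log H,\ M+\log K\})$ messages. This cost is bounded uniformly in the gaps and in $\delta$, and its worst-case order $M^2+M\log K$ is optimal. More finely, when the minimum gap $\Delta$ and $\delta$ are small, the optimal sample complexity $O(H\log(1/\delta))$ costs
$$\Theta\big(M\log K+M\delta^{\Theta(1/M)}\log(1/\Delta)\big)$$
messages. If the activation order may depend on the rewards, the second term is multiplied by $1+M/\log(1/\delta)$. For linear bandits with a reward-independent order, we reduce the cost from $O((M^2d+MK)\log\tau)$ to $O(M\log(1/\Delta))$ and remove the factor $d$ from the sample complexity.

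## 1 INTRODUCTION

In pure exploration for multi-armed bandits (MAB), a learner samples arms until it can name a near-best one with confidence $1-\delta$ (Even-Dar et al., 2006). In the federated version, $M$ agents draw the samples and pool them through a server. The aim is to use about as many samples as a single learner would, while sending few messages.

Most federated algorithms rely on synchronous rounds. Wang et al. (2024) dropped this requirement: their algorithms FAMABPE and FALinPE allow agents to appear in any order and to disappear for good. An agent reports whenever its unreported data reach a small fraction of the data it knows about. This costs $O(MK\log\tau)$ messages for MAB and $O((M^2d+MK)\log\tau)$ for linear bandits. To our knowledge these are still the best bounds for arbitrary activation orders, and no matching lower bound is known.

We use a different communication event. An agent holding a $1/M$ share of the samples cannot eliminate arms at confidence $1-\delta$. It can, however, test with error about $\delta^{1/M}$ whether pooling the data would eliminate a constant fraction of the arms. Our agents stay silent until such a test fires.

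This leads to three results. Theorem 1 gives a MAB algorithm whose communication is logarithmic in $K$ and can be made independent of the gaps. Theorem 2 gives a linear bandit algorithm whose communication is free of $d$ and $K$. Theorem 3 shows that every term in the MAB bound is necessary.

## 2 RELATED WORK

**Pure exploration.** Phased elimination and median elimination go back to Even-Dar et al. (2006). Karnin et al. (2013) compare all arms with a reference arm found by median elimination, and our local test does the same. Zhao et al. (2023) analyze halving at all accuracies simultaneously. Any learner needs $\Omega(H\log(1/\delta))$ samples (Kaufmann et al., 2016), and the finer gap-entropy term was settled recently (Aronow et al., 2026; Yao et al., 2026). For linear bandits we use the $\ell_1$ allocation of Xu et al. (2018). Fiez et al. (2019) avoid a factor $d$ in the centralized setting through fixed-design confidence bounds.

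**Distributed/federated pure exploration.** Hillel et al. (2013) use $O(\log(1/\Delta))$ synchronous rounds. Tao et al. (2019) show that this is nearly necessary when there are enough agents. Their geometric sequence of gaps, their pyramid of arms and their comparison of rare events are precursors of our lower bound. Rounds or batches are also bounded by Chen et al. (2022) and Tuynman and Degenne (2025), and words by Karpov and Zhang (2023). None of these works allows arbitrary activation. Féraud et al. (2019) let asynchronous agents vote at low confidence, an idea we reuse. Their number of messages is linear in $K$, and their sample bound depends on a fixed activation distribution.

**Distributed/federated regret minimization.** The asynchronous model comes from Li and Wang (2022) and He et al. (2022). The latter prove an $\tilde O(dM^2)$ upper bound on communication and a lower bound roughly linear in $M$. We make no claim about regret.

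## 3 PRELIMINARIES

We write $[K]=\{1,\dots,K\}$ and $\ell=\log(1/\delta)$. Constants in upper bounds are universal.

### 3.1 Federated Bandits

**MAB.** There are $M\ge2$ agents and $K\ge2$ arms. In round $t$ one agent $m_t$ is active and pulls one arm. Arm $k$ gives i.i.d. $\sigma$-sub-Gaussian rewards with mean $\mu(k)$, and the best arm $k^*$ is unique. We rescale so that $\sigma=1$.

**Linear bandits.** Here $\mu(k)=\mathbf x_k^\top\boldsymbol\theta^*$ for known $\mathbf x_k\in\mathbb R^d$. The noise need only be conditionally $1$-sub-Gaussian given the past.

### 3.2 Learning Objective

Let $\Delta_k=\mu(k^*)-\mu(k)$, and let $\Delta_{\min}$ be the smallest positive gap. Given $\epsilon\ge0$, the server must stop at some round $\tau$ and output an $\epsilon$-optimal arm, meaning one with $\Delta_k\le\epsilon$. Put
$$g_k=\min\{1,\max\{\Delta_k,\Delta_{\min},\epsilon\}\},\qquad H=\sum_k g_k^{-2},\qquad R_k=\lceil\log_2(2/g_k)\rceil,\qquad R=\max_kR_k .$$
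Then $K\le H$ and $R=O(\log H)$. Let $H^M_\epsilon$ be the complexity used by Wang et al., with the usual convention that the best arm has gap $\Delta_{\min}$. We have $H\le H^M_\epsilon+K$, and $H=\Theta(H^M_\epsilon)$ when the gaps and $\epsilon$ are $O(\sigma)$.

### 3.3 Communication Model and Asynchronous Environment

**Communication model.** The active agent may *contact* the server before or after its pull. The server acts only when contacted, and nobody observes the global index $t$. As in Wang et al., the cost $\mathcal C(\tau)$ is the number of rounds with an upload plus the number of rounds with a download.

**Asynchronous environment.** The *schedule* $(m_t)$ is unknown to the algorithm. It is *oblivious* if it is an arbitrary sequence fixed in advance. It is *adaptive* if $m_t$ may be a randomized function of all earlier rewards and coin flips. The MAB theorem of Wang et al. concerns oblivious schedules (see Remark 3).

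## 4 ASYNCHRONOUS ALGORITHM FOR FEDERATED MAB

**Stages.** The server runs a sequence of stages. A stage consists of a *job*, which is a sampling program, and a *quota* $J$. An active agent without a job downloads a copy of the current job. It executes one pull per activation and uploads its report right after the last pull. The server closes the stage at the $J$-th report and ignores later reports from that stage.

At most $J+M$ copies are ever started, and exactly $J$ if the job has a single pull. Hence a stage causes at most $2(J+M)$ messages, and the server never waits for a particular agent.

**Collect stage.** Given integer demands $n_k$ with sum $n$, let $b=\lceil 2n/M\rceil$ and $J=\lceil 2n/b\rceil$. The job makes $b$ pulls, choosing arm $k$ independently with probability $n_k/n$, and reports the rewards. The server keeps the first $n_k$ accepted rewards of arm $k$. If some arm falls short, it stops with an arbitrary output.

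**Watch stage.** Fix $\eta\in\{0,1\}$. For each level $u\ge1$ put
$$L_u=\log(8Ku^2/\delta)+\eta u,\qquad s_u=L_u/M .$$
Note that $L_u\le L_{u+1}\le 2L_u$. For a set $A$ of arms, $\mathrm{Test}(A,u)$ uses $n=\lceil384\cdot4^us_u\rceil$ and fresh samples in every step:

1. Start from $A$. In step $i=1,2,\dots$, pull each remaining arm $ni^5$ times and keep the empirically better half, rounded up. Stop when one arm $\hat k$ remains.
2. Pull each arm of $A$ another $n$ times, obtaining means $\hat\mu(k)$. Flag $k$ if $\hat\mu(k)\le\hat\mu(\hat k)-2^{-u}$. The test *fires* if at least $|A|/4$ arms are flagged.

Given the current level $r$, define the cap
$$\bar u=\min\Big\{u>r:\ 2^{-u}\le\epsilon\ \text{ or }\ \sum_{j=r+1}^u e^{-s_j}\ge1\Big\},\qquad\min\emptyset=\infty .$$
The watch job runs $\mathrm{Test}(A,u)$ for $u=r+1,r+2,\dots$, until a test fires or the test at $\bar u$ is complete. It reports its last level $U$. The quota is $2M$.

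**Algorithm 1 (FedWatch).** Start with $A=[K]$ and $r=0$, and repeat the following *cycle*.

1. If $s_{r+1}<1$, set $r'=r+1$. Otherwise run a watch stage and set $r'=\hat u+1$, where $\hat u$ is the $M$-th largest report.
2. Collect $\lceil32\cdot4^{r'}L_{r'}\rceil$ rewards of each arm in $A$, with means $\hat\mu(k)$.
3. Keep the arms with $\hat\mu(k)\ge\max_{j\in A}\hat\mu(j)-2^{-r'-1}$, and set $r=r'$.
4. If $|A|=1$ or $2^{-r}\le\epsilon$, output any arm of $A$.

**Design of the communication event.** A local test decides only when to report, and never removes an arm. Local errors are far more likely than $\delta$, and the agent making one may be the only active agent. If it discarded $k^*$, it could spend a very long time separating the other arms. Repeating the test on all of $A$ instead gives the job length an exponential tail.

**Theorem 1.** *Under any oblivious schedule, with probability at least $1-\delta$, FedWatch outputs an $\epsilon$-optimal arm and*
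$$\tau=O\Big(\sum_{k}\frac{\log(KR_k/\delta)+\eta R_k}{g_k^2}\Big),$$
$$\mathcal C(\tau)=O\Big(M\min\big\{R,\ \log K+\delta^{1/M}\min\{R,M/\eta\}\big\}\Big),$$
*where $M/0=\infty$. Under adaptive schedules, with step 2 replaced by the stage in Appendix B.4, the same holds after adding $O(M^2\sum_kg_k^{-1})$ to $\tau$ and $O(\delta^{1/M}M^2R/\ell)$ to $\mathcal C(\tau)$.*

**Proof sketch of Theorem 1.** A cycle costs $O(M)$ messages. Every cycle but the last either removes an eighth of the arms or crosses levels whose weights $e^{-s_j}$ sum to at least $1/e$. This bounds the number of cycles. The samples of a cycle are charged to a level at which half of its arms are still hard to separate from $k^*$. Appendix B has the full proof.

**Remark 1.** With $\eta=1$, FedWatch keeps the sample bound $O(H\log(H/\delta))$ of FAMABPE, while the cost falls from $O(MK\log\tau)$ to $O(M\min\{R,\ M+\log K\})$. With $\eta=0$, the sample bound also improves, since $\log H$ becomes $\log K+\log R_k$. For either choice, on a fixed instance the cost is $O(M\log K)$ once $\delta$ is small enough.

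In FAMABPE a download directly follows an upload. If that order is imposed, our agents take their next job when they report. The only change is that single-pull jobs can also be left pending. This adds at most $M$ pulls to each such stage, and $O(M\log M)$ pulls in total.

## 5 ASYNCHRONOUS ALGORITHM FOR FEDERATED LINEAR BANDITS

**Arm selection strategy.** For arms $i\neq j$, let $\mathbf w^{ij}\in\mathbb R^K$ minimize $\|\mathbf w\|_1$ subject to $\sum_kw_k\mathbf x_k=\mathbf x_i-\mathbf x_j$. Define
$$h_k=\max_{i\ne j}\frac{\|\mathbf w^{ij}\|_1|w^{ij}_k|}{\max\{g_i,g_j\}^2},\qquad H^L=\sum_kh_k .$$
The numerator is the quantity $\rho\,p_k^*$ of Xu et al. (2018). Since $\|\mathbf w^{ij}\|_1\le2$, we have $H^L\le H^L_\epsilon+4K$, where $H^L_\epsilon$ is the complexity used by Xu et al. and Wang et al. Put
$$L'_r=\log(8K^2r^2/\delta),\qquad n_k^{ijr}=\big\lceil 8\cdot4^rL'_r\|\mathbf w^{ij}\|_1|w_k^{ij}|\big\rceil .$$

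**Algorithm 2 (FedLinElim).** The server stores a list of $N_k$ rewards for each arm $k$, initially empty. Start with $A=[K]$. For $r=1,2,\dots$:

1. Let $D_k=\max_{i\neq j\in A}n_k^{ijr}$. Set $n_k=\max\{D_k,\lceil4L'_r\rceil\}$ if $N_k<D_k$, and $n_k=0$ otherwise. If some $n_k>0$, run a collect stage and append the kept rewards to the lists.
2. For $i\ne j$ in $A$, let $\hat\Delta_r(i,j)=\sum_{k:\,w_k^{ij}\ne0}w_k^{ij}\bar r_k$, where $\bar r_k$ is the mean of the *first* $n_k^{ijr}$ stored rewards of arm $k$.
3. Remove every $j$ for which some $i\in A$ has $\hat\Delta_r(i,j)>2^{-r-1}$.
4. If $|A|=1$ or $2^{-r}\le\epsilon$, output any arm of $A$.

The prefix lengths in step 2 are deterministic. This lets us reuse samples across levels without a self-normalized confidence bound.

**Theorem 2.** *Under any oblivious schedule, with probability at least $1-\delta$, FedLinElim outputs an $\epsilon$-optimal arm and*
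$$\tau=O\big((H^L+K)\log(KR/\delta)\big),\qquad \mathcal C(\tau)\le4M\min\{R,\ K\log_2(2\tau)\}.$$

**Remark 2.** FALinPE uses $\tilde O(dH^L_\epsilon)$ samples and $O((M^2d+MK)\log\tau)$ messages. Theorem 2 removes $d$ from both bounds. Its additive sample term is within a logarithmic factor of the $K$ pulls that FALinPE spends on initialization. The restriction to oblivious schedules is necessary for a cost linear in $M$, by Remark 3.

## 6 LOWER BOUND ON COMMUNICATION COST

Let $\mathcal G(K,\Delta)$ be the set of $K$-armed unit-variance Gaussian instances with a unique best arm and $\Delta_{\min}\in[\Delta,\sqrt\Delta]$. We take $\epsilon=0$. The algorithm may know $\Delta$, and messages may have any size.

**Theorem 3.** *For every $\kappa\ge1$ there are $c,C>0$ such that the following holds for all $K\ge2$, $M\ge C$, $\delta\le1/C$ and $\Delta\le(KM)^{-4}$. Suppose that, on every instance in $\mathcal G(K,\Delta)$ and every oblivious schedule, an algorithm*

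*(i) outputs $k^*$ by round $\kappa H\ell$ with probability at least $1-\delta$, and*

*(ii) has $\mathcal C(\tau)\le B$ with probability at least $1/2$.*

*Then*
$$B\ge cM\big(\log K+\delta^{C/M}\log(1/\Delta)\big).$$
*If (i) and (ii) hold for every adaptive schedule, then*
$$B\ge cM\big(\log K+(1+M/\ell)\,\delta^{C/M}\log(1/\Delta)\big).$$

**Proof sketch of Theorem 3.** Each possible gap sets a deadline by which the server needs $\Omega(\ell)$ units of information. An agent that reports with probability $p$ conveys at most a fraction $O(\sqrt p\,e^{O(\ell/M)})$ of its share, which gives the second term. For the first term, a silent agent does not know how many others are still active. It must therefore prepare for many deadlines at once, and on a suitable instance these deadlines call for different arms. Appendix D has the full proof.

**Remark 3.** Three consequences follow.

- If also $\delta\le1/(K\log(1/\Delta))$, FedWatch with $\eta=0$ satisfies (i) with a universal $\kappa$. So does its adaptive version, because $M^2\sum_kg_k^{-1}\le M^2\sqrt{KH}\le H$ on $\mathcal G(K,\Delta)$. Theorems 1 and 3 then match for both kinds of schedule, up to constant factors and the constant in the exponent of $\delta$.
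- Take $\Delta=\delta=(KM)^{-4}e^{-M}$. Then $H\log(H/\delta)=O(H\ell)$, and $M\le\ell\le9M$ whenever $\log K\le M$. So any algorithm with the sample guarantee of FAMABPE needs $\Omega(M^2+M\log K)$ messages in the worst case. FedWatch with $\eta=1$ attains this.
- Take $K=2$ and $\Delta=\delta=(2M)^{-4}$. Adaptive schedules then force $\Omega(M^2)$ messages. Hence neither the MAB bound of Wang et al. nor Theorem 2, both $O(M\log M)$ here, can extend to adaptive schedules.

## 7 CONCLUSION

We determined how the communication cost of sample-optimal asynchronous pure exploration depends on the arms, the agents, the gap and the confidence. The lower bound concerns sample guarantees that hold with probability $1-\delta$, as in Wang et al. Two questions remain open: the exact constant in the exponent of $\delta$, and whether the $\log K$ in our sample bound can be removed at the same cost when $\delta\gg1/K$.

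## A NOTATIONS

| Symbol | Meaning |
|---|---|
| $g_k$, $R_k$, $R$ | effective gap, its dyadic level, the largest such level |
| $A$, $a$ | surviving arms at the start of a cycle, and their number |
| $r$, $r'$ | level at the start and at the end of a cycle |
| $L_u$, $s_u$ | confidence exponent at level $u$, and one agent's share of it |
| $U$, $\hat u$, $\bar u$ | a reported level, the selected report, the cap |
| $p_\beta$ | conditional probability of a contact in block $\beta$ |

## B PROOF OF THEOREM 1

Give the $i$-th copy of each stage its own independent table of rewards and coins, whether or not that copy is ever started. This does not change the law of the run. The parameters of a stage are fixed before any of its tables is read. Every round is a pull of some copy, so $\tau$ is at most the total length of the started copies.

We use two lemmas, proved in B.3.

**Lemma 1 (Collect stage).** *A collect stage with total demand $n$ causes at most $4M$ messages and $8n$ pulls. Under an oblivious schedule, conditionally on the tables of earlier stages, arm $k$ falls short with probability at most $e^{-n_k/4}$. Given also the arm choices, the kept rewards are independent draws from their arms.*

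For a cycle with a watch stage, let $y$ be the $\lceil a/2\rceil$-th largest gap in $A$. It is positive because $a\ge2$. Define
$$v=\min\big\{\bar u,\ \min\{u>r:2^{-u}\le y/4\}\big\}.$$
For a cycle without a watch stage, let $v=r+1$.

**Lemma 2 (Watch stage).** *Suppose $k^*\in A$, $a\ge2$ and $s_{r+1}\ge1$. With probability at least $1-2e^{-L_{r+1}}$ over the tables of the stage, the following hold under every schedule:*

1. *its copies have total length $O(a4^vL_v)$;*
2. *$r'\le v+2$;*
3. *either $r'=\bar u+1$, or at least $a/8$ arms of $A$ have $\Delta_k>2^{-r'}$.*

By Lemma 1 and the sub-Gaussian tail bound, step 2 succeeds and gives
$$|\hat\mu(k)-\mu(k)|\le2^{-r'}/4\quad\text{for all }k\in A, \tag{1}$$
except with probability $3Ke^{-L_{r'}}$. Under (1), step 3 keeps $k^*$ and removes every arm with $\Delta_k>2^{-r'}$.

Different cycles start at different levels. Summing over the first cycle in which something fails, (1) and the conclusions of Lemma 2 hold throughout the run except with probability
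$$\sum_{j\ge1}4Ke^{-L_j}\le\delta .$$
We work on this event. Whenever the algorithm stops, its output is then $\epsilon$-optimal.

### B.1 Upper Bound on the Communication Cost

If a cycle is not the last, then $\Delta_{\min}\le2^{-r'}$ and $\epsilon<2^{-r'}$, so $r'\le R-1$. Hence there are at most $R$ cycles.

Call a cycle *shrinking* if it removes at least $a/8$ arms. There are at most $8\log K$ shrinking cycles. Consider any other cycle that is not the last. If it has no watch stage, then $e^{-s_{r+1}}>1/e$. If it has one, then $r'=\bar u+1$ by Lemma 2, and $2^{-\bar u}>\epsilon$. In both cases
$$r'\ge v\qquad\text{and}\qquad\sum_{j=r+1}^{r'}e^{-s_j}\ge1/e. \tag{2}$$
The intervals $(r,r']$ are disjoint and lie in $(0,R]$. So the number of these cycles is at most
$$e\sum_{j=1}^Re^{-s_j}\le e\,\delta^{1/M}\sum_{j=1}^Re^{-\eta j/M}\le e\,\delta^{1/M}\min\{R,M/\eta\}.$$
Each cycle causes at most $10M$ messages, which proves the bound.

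### B.2 Upper Bound on the Sample Complexity

By Lemmas 1 and 2, a cycle causes $O(a4^vL_v)$ pulls.

We claim that at least half of its arms have $g_k\le2^{3-v}$, and hence $R_k\ge v-2$.

- If $v=1$, this holds because $g_k\le1$.
- If $v=r+1\ge2$, the previous cycle did not stop and left only gaps at most $2^{-r}$. So $g_k\le2^{-r}$ on $A$.
- If $v>r+1$, minimality of $v$ gives $\epsilon<2^{1-v}$ and $y<2^{3-v}$. At least half of the arms have $\Delta_k\le y$, and $\Delta_{\min}\le y$.

Now group the cycles by their value of $v$. By (2), all cycles in a group except the last one are shrinking. The sizes $a$ in a group therefore sum to at most eight times the first size, hence to at most $16\,|\{k:R_k\ge v-2\}|$. It follows that
$$\tau=O\Big(\sum_k\sum_{v\le R_k+2}4^vL_v\Big)=O\Big(\sum_kg_k^{-2}L_{R_k}\Big). \tag{3}$$
This proves the oblivious part of the theorem.

### B.3 Proofs of the Lemmas

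*Proof of Lemma 1.* We have $J\le M$, so at most $2M$ copies start. If $b=1$, there are exactly $2n$ pulls. Otherwise $2n>M$ and $b\le4n/M$, so there are at most $8n$ pulls.

All copies have length $b$. Which copies are accepted, and in what order, is therefore determined by the schedule and the tables of earlier stages. So the accepted pulls are independent. The count of arm $k$ is binomial with mean at least $2n_k$, and Lemma 6(b) applies. ∎

Lemma 2 rests on the following estimate.

**Lemma 3 (Local test).** *Suppose $k^*\in A$.*

*(a) If fewer than $a/8$ arms of $A$ have $\Delta_k>2^{-u-1}$, then $\mathrm{Test}(A,u)$ fires with probability at most $9e^{-12s_u}$.*

*(b) If at least $a/2$ arms of $A$ have $\Delta_k\ge y$, where $y\ge4\cdot2^{-u}$, then it fails to fire with probability at most $9\exp(-\tfrac34y^24^us_u)$.*

*Proof.* We first show that, for every $x>0$,
$$\mathbb P(\Delta_{\hat k}>x)\le4e^{-z},\qquad z=nx^2/32. \tag{4}$$
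Let $x_i=x/(2i^2)$. In step $i$, a one-sided deviation of $x_i/2$ has probability at most $e^{-iz}$. Suppose the best remaining mean drops by more than $x_i$ in that step. Then either the best remaining arm deviates downward by $x_i/2$, or at least half of the remaining arms deviate upward by $x_i/2$. By Markov's inequality this has probability at most $3e^{-iz}$. Now $\sum_ix_i<x$, and $3\sum_ie^{-iz}\le4e^{-z}$ when $e^{-z}\le1/4$. For $e^{-z}>1/4$, (4) is trivial.

(a) Let $p=\exp(-n4^{-u}/32)\le e^{-12s_u}$. Except with probability $p$, we have $\hat\mu(\hat k)\le\mu(k^*)+2^{-u}/4$. If the test then fires, more than $a/8$ flagged arms have gap at most $2^{-u-1}$. Each of them has $\hat\mu(k)\le\mu(k)-2^{-u}/4$. By Markov's inequality this has probability at most $8p$.

(b) Let $p=\exp(-ny^2/512)\le\exp(-\tfrac34y^24^us_u)$. By (4) with $x=y/4$ and one more tail bound, $\hat\mu(\hat k)\ge\mu(k^*)-y/2$ except with probability $5p$. If the test then does not fire, more than $a/4$ unflagged arms have gap at least $y$. Each of them has $\hat\mu(k)>\mu(k)+y/4$. This has probability at most $4p$. ∎

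*Proof of Lemma 2.* At most $3M$ copies start, and the first $3M$ copies are i.i.d. A copy has length $O(a4^Us_U)=O(a4^vX)$, where $X=4^{U-v}s_U$.

If $v=\bar u$, then $U\le v$. Otherwise Lemma 3(b) gives
$$\mathbb P(U>v+j)\le9\exp(-12\cdot4^js_{v+j})\qquad(j\ge0).$$
We have $X\le s_v$ when $U\le v$, and $X\le8\cdot4^js_{v+j}$ when $U=v+j+1$. Since $s_v\ge1$,
$$\mathbb Ee^X\le e^{s_v}+9\sum_{j\ge0}e^{-4\cdot4^j}\le e^{2s_v}.$$
So the $3M$ values of $X$ sum to at most $7L_v$, except with probability $e^{-L_v}\le e^{-L_{r+1}}$. This gives claim 1. A copy with $U\ge v+2$ has $X\ge16s_v$, so there are fewer than $M$ such copies. Thus $\hat u\le v+1$, which is claim 2.

Call a level $u\in(r,\bar u)$ *early* if it satisfies the hypothesis of Lemma 3(a). The early levels form an initial segment of $(r,\bar u)$. By the definition of $\bar u$, a copy reports an early level with probability at most
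$$9\sum_{r<u<\bar u}e^{-12s_u}\le9e^{-11s_{r+1}}.$$
If $\hat u$ is early, then at least $M$ of the $3M$ copies report early levels. This has probability at most $2^{3M}(9e^{-11s_{r+1}})^M\le e^{-L_{r+1}}$. If $\hat u$ is not early, claim 3 holds. ∎

### B.4 Adaptive Schedules

Obliviousness was used only to obtain (1). We replace step 2 by a median-of-means stage; Minsker (2019) analyzes such estimators through normal approximation. Write $L=L_{r'}$. The job pulls each arm of $A$ exactly $b$ times and reports the means, and $\hat\mu(k)$ is a median of the $J$ accepted means. We bound the errors over all of the first $J+M$ copies, so it does not matter which ones are accepted.

*Case $L\ge M$.* Take $J=2M$ and $b=\lceil128\cdot4^{r'}L/M\rceil$. One reported mean violates (1) with probability at most $2e^{-4L/M}$. The median violates it only if $M$ of the $3M$ copies do. This has probability at most $(16e^{-4L/M})^M\le e^{-L}$.

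*Case $L<M$.* For a large universal constant $c_0$, take
$$J=\lceil32M^2/L\rceil,\qquad b=\lceil c_0(4^{r'}L^2/M^2+2^{r'})\rceil .$$
The agent adds an independent $N(0,1)$ variable to each reward. The perturbed rewards have variance in $[1,2]$ and a universally bounded third absolute central moment.

Put $z=\min\{1,2^{-r'}\sqrt b/6\}$. By Lemma 6(c), a reported mean exceeds $\mu(k)+2^{-r'}/4$ with probability at most $\frac12-\frac z3+c_1/\sqrt b$, where $c_1$ is universal. For $c_0$ large, the two terms of $b$ ensure $z\ge L/M$ and $z\ge12c_1/\sqrt b$. So this probability is at most $\frac12-\gamma$, where $\gamma=L/(4M)$.

Let $N=J+M$, so that $\gamma N\ge M$. The median is too high only if at least $J/2\ge N(1-\gamma)/2$ copies are too high. By Hoeffding's inequality this has probability at most $e^{-\gamma^2N/2}\le e^{-L}$. The lower tail is symmetric.

In both cases (1) fails with probability at most $2Ke^{-L}$, and the stage causes $O(a4^{r'}L+a2^{r'}M^2)$ pulls. Summing the second term as in (3) gives $O(M^2\sum_kg_k^{-1})$. The second case arises only if $\ell<M$, and then $\delta^{1/M}>1/e$. It adds $O(M^2/\ell)$ messages to each of at most $R$ cycles. This completes the proof of Theorem 1. ∎

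## C PROOF OF THEOREM 2

Condition on the schedule and on the coins used to choose arms. All jobs have fixed lengths. So when a stage opens, it is already determined which of its pulls will be stored, and in which positions.

Fix $i,j,r$. Let $c_t=w_k^{ij}/n_k^{ijr}$ if the pull in round $t$ becomes one of the first $n_k^{ijr}$ stored rewards of some arm $k$, and let $c_t=0$ otherwise. The sequence $(c_t)$ is predictable, and
$$\sum_tc_t^2\le\sum_{k:\,w_k^{ij}\ne0}\frac{(w_k^{ij})^2}{n_k^{ijr}}\le\frac1{8\cdot4^rL'_r}.$$
Whenever $\hat\Delta_r(i,j)$ is computed, it equals $\mu(i)-\mu(j)+\sum_tc_t\xi_t$, where $\xi_t$ is the noise. By Lemma 6(a), the error exceeds $2^{-r-1}$ with probability at most $2e^{-L'_r}$.

The counting argument of Lemma 1 uses only the coins. It shows that a positive demand at level $r$ falls short with probability at most $e^{-L'_r}$. The total failure probability is thus at most $\sum_r(2K^2+K)e^{-L'_r}\le\delta$.

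Outside this event, $k^*$ is never removed, and every survivor of level $r$ has gap at most $2^{-r}$. So the output is $\epsilon$-optimal. Moreover, if level $r$ is entered, then $g_i\le2^{1-r}$ for all $i\in A$, and $r\le R$.

### C.1 Upper Bound on the Communication Cost

There is at most one stage per level. Each stage makes some $N_k$ positive or at least doubles it, and $N_k\le\tau$. So there are at most $\min\{R,K\log_2(2\tau)\}$ stages, each causing at most $4M$ messages.

### C.2 Upper Bound on the Sample Complexity

Since $g_i\le2^{1-r}$ on $A$, we always have $D_k\le32L'_Rh_k+1$. Arm $k$ is demanded only when $N_k<D_k$, so its final list has length $O((h_k+1)L'_R)$. By Lemma 1, $\tau\le8\sum_kN_k=O((H^L+K)L'_R)$. ∎

## D PROOF OF THEOREM 3

Constants $c$ depend only on $\kappa$, and $C$ is taken large enough. We let the run continue after the output; an agent can learn of the output only through a contact. By Lemma 6(d), for any event $E$ determined by an observation with laws $P$ and $Q$,
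$$P(E)\ge\tfrac1{20}\ \text{ and }\ Q(E)\le\delta\quad\Longrightarrow\quad \mathrm{KL}(P\|Q)\ge\ell/40. \tag{5}$$

A *window* is a fixed interval of rounds. It is cut into fixed subintervals called *blocks*, and each block is given to a single agent. For a block $\beta$, let $p_\beta$ be the probability under the base instance $P$ that $\beta$ contains a contact, given the past and the agent chosen. Put $t^*=\ell/(100\Delta^2)$.

We use two lemmas, proved in D.4.

**Lemma 4 (A quiet window).** *Let $P\in\mathcal G(K,\Delta)$ have best arm 1, with $\mu(1)=0$ and $\mu(2)=-\Delta$. Take a schedule for which (i) and (ii) hold, with $W$ disjoint windows inside $[1,t^*]$. Then some window satisfies*
$$P\Big(\sum_{\beta\text{ in the window}}p_\beta\le16B/W\Big)\ge\frac16 .$$

**Lemma 5 (Censoring).** *Let $X$ have laws $P$ and $Q$, with $\log\frac{dQ}{dP}\sim N(-\zeta/2,\zeta)$ under $P$. Let $Z\in\{0,1\}$ be a function of $X$ with $P(Z=1)=p$. Let $Y=X$ if $Z=1$, and let $Y$ be a fixed symbol otherwise. Then*
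$$\mathrm{KL}(P_Y\|Q_Y)\le4\zeta e^{3\zeta/2}\sqrt p .$$

### D.1 The Gap-Dependent Term

Let $P$ have means $(0,-\Delta,-1,\dots,-1)$. Put
$$\lambda=600\kappa,\qquad W=\Big\lfloor\frac{\log(1/\Delta)}{\log\lambda}\Big\rfloor,\qquad y_i^2=\Delta\lambda^{-i},\qquad t_i=\frac{\ell}{200y_i^2}.$$
The windows are $(t_i,t_{i+1}]$ for $0\le i<W$, and $t_W\le t^*$.

Let $Q_i$ raise the mean of arm 2 to $y_i$. Then $Q_i\in\mathcal G(K,\Delta)$ and $H(Q_i)\le3y_i^{-2}$. So under $Q_i$, arm 2 is output by round $3\kappa\ell y_i^{-2}=t_{i+1}$ with probability at least $1-\delta$.

Cut each window into $N\le M^2$ nearly equal blocks, with $N$ chosen below. A block in window $i$ has length at most $2t_{i+1}/N$. Give it a fresh table holding one reward per arm and round, together with coins. Under $P$ and $Q_i$, this table satisfies the hypothesis of Lemma 5 with parameter at most
$$\zeta:=24\kappa\ell/N .$$
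Given the agent's state, the table determines whether the block contains a contact. The *transcript* of a block is the list of rewards and coins used in it. We now define a schedule and a *record* for each block.

*Oblivious case.* Take $N=M$ and give block $m$ to agent $m$. The record is the transcript if there is a contact, and a fixed symbol otherwise.

*Adaptive case.* The schedule hides evidence by delaying agents, as in the coin-flipping lower bound of Aspnes (1998). Take $N=\lfloor M^2/(9600\kappa\ell)\rfloor$. We may assume $N\ge M$, since otherwise the oblivious bound already gives the claim.

All agents are unfrozen at the start of a window. Each block goes to the first unfrozen agent, or to agent 1 if none is left. For a block in window $i$, let $\tilde P$ and $\tilde Q$ be the laws of its transcript under $P$ and $Q_i$, given the agent's state and given that there is no contact.

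- The schedule used with $P$ freezes the agent after a silent block with probability $1-\min\{1,d\tilde Q/d\tilde P\}$.
- The schedule used with $Q_i$ follows the same rule before window $i$. Inside window $i$ it exchanges the roles of $\tilde P$ and $\tilde Q$.

The record is the symbol "frozen" if the agent is frozen, and the transcript otherwise. Given silence, the unfrozen transcripts in window $i$ have measure $\min\{\tilde P,\tilde Q\}$ in both experiments. Thus the law of the record given silence is the same in both. Its divergence equals that of the transcript censored on silence.

We also need few freezes. Let $f,f'$ be the transcript densities under $P,Q_i$, and let $\alpha,\alpha'$ be the probabilities of silence. Under $P$, a block ends in a freeze with probability
$$\int_{\rm silent}\Big(f-\frac{\alpha}{\alpha'}f'\Big)_+\le\mathrm{TV}(f,f')+(\alpha'-\alpha)_+\le2\,\mathrm{TV}(f,f')\le\sqrt\zeta,$$
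by Pinsker's inequality. A window therefore has at most $N\sqrt\zeta\le M/20$ freezes in expectation. All agents become frozen with probability at most $1/20$.

*Both cases.* Take the window $i$ given by Lemma 4. Observe the whole history before it, and then the records in order. These determine the state of the server and of the next agent, and hence the next $p_\beta$. Stop observing if all agents are frozen, or if the next block would take the window's sum of $p_\beta$ above $16B/W$.

Let $E$ be the event that the whole window is observed and arm 2 has not been output by its end. Then $P(E)\ge\frac16-\frac1{20}-\delta\ge\frac1{20}$ and $Q_i(E)\le\delta$.

The history before the window has divergence at most $2y_i^2t_i=\ell/100$. By (5), the chain rule, data processing, Lemma 5 and Cauchy–Schwarz,
$$\frac{\ell}{40}\le\frac{\ell}{100}+4\zeta e^{3\zeta/2}\sqrt{\frac{16BN}{W}}=\frac{\ell}{100}+384\,\kappa\ell\,\delta^{-36\kappa/N}\sqrt{\frac{B}{NW}} .$$
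Since $N\ge M$, this gives
$$B\ge cN\delta^{72\kappa/M}\log(1/\Delta). \tag{6}$$
This is the gap-dependent term in both statements of the theorem.

### D.2 A Bound of Order $M$

If $\ell\le8M$, then (6) gives $B\ge cM$. Suppose $\ell>8M$. Run the same instance $P$ under round robin, and let $T=3\kappa\ell/\Delta^2$.

With probability at least $1/4$, arm 1 is output by round $T$ and at most $B$ agents have made contact. So for some nonempty set $S$ with $|S|\le B$, this happens with exactly the agents of $S$ making contact, with probability at least $2^{-M-2}$.

Delete the turns of all other agents. On that event, the server and the agents of $S$ see the same run. Under the new schedule, arm 1 is therefore output within $2BT/M$ rounds with $P$-probability at least $2^{-M-2}$. If arm 2 is raised to $\Delta$, this event has probability at most $\delta$. By Lemma 6(e),
$$4^{-M-2}\le\delta\exp(4\Delta^2\cdot2BT/M)=\exp(-\ell+24\kappa\ell B/M).$$
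As $\ell>8M$, we get $B\ge M/(48\kappa)$. So $B\ge cM$ in all cases.

### D.3 The Arm-Dependent Term

Let $D=\lfloor\log_2(K-1)\rfloor$ and $w=\lceil3200\kappa\rceil$. By D.2 we may assume $D\ge2w$. We take $C\ge2^w$, so that $M\ge2^w$.

*Instances.* Let $P$ have $\mu(1)=0$ and $\mu(2)=-\Delta$. For $1\le j\le D$, it has a group $G_j$ of $2^{D-j}$ arms with mean $-y_j$, where now $y_j=2^{-j}\sqrt\Delta$. Any remaining arms have mean $-1$.

As in Audibert et al. (2010) and Carpentier and Locatelli (2016), we flip one arm. For $k\in G_j$, let $Q_k\in\mathcal G(K,\Delta)$ raise its mean to $y_j$. Put $H_j=2^{D+j}/\Delta$, which equals $|G_j|y_j^{-2}$ for $j\geq1$. The complexity of $Q_k$ has three parts:

- arms 1 and 2 and the groups $G_i$ with $i\ge j$ contribute at most $3H_j$;
- the groups $G_i$ with $i<j$ contribute at most $\sum_{i<j}H_i\le H_j$;
- the remaining arms contribute at most $K\le H_j$.

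So under $Q_k$, arm $k$ is output by round $T_j=5\kappa\ell H_j$ with probability at least $1-\delta$. Also $T_D\le5\kappa\ell K^2/\Delta\le t^*$.

*Windows.* Use the $W=\lfloor D/(2w)\rfloor$ windows $(T_{2wi},T_{2w(i+1)}]$. Cut each into $M$ nearly equal blocks, one per agent. Lemma 4 gives a window $(T_q,T_{q+2w}]$ for which
$$F=\Big\{\sum_mp_m\le16B/W\Big\}$$
has $P(F)\ge1/6$. An agent's state does not change while it is inactive, so $F$ is determined by the history before the window.

Let $n=\lceil T_{q+2w}/(2M)\rceil$. Every block of this window has at least $n$ rounds, and $n\le T_{q+w}$. For each of the $w$ indices $j$ with $q+w\le j<q+2w$, let $a_j=\lceil T_j/n\rceil$. Then $a_j\le M$ and $T_j\le a_jn\le2T_j$.

*Changing the schedule.* Fix such a $j$ and a set $S$ of $a_j$ agents. Keep the schedule up to $T_q$, and then give $n$ consecutive rounds to each agent of $S$. This schedule is oblivious. Observe the run up to $T_q$, and also this extra segment if $F$ occurs.

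For $k\in G_j$, apply (5) to the event that $F$ occurs and $k$ has not been output by round $T_j$. Each pull of $k$ has divergence $2y_j^2$. So under $P$, the expected number of observed pulls of $k$ is at least $\ell/(80y_j^2)$. Summing over $G_j$ gives $T_j/(400\kappa)$. At most $T_q\le T_j/(800\kappa)$ of these pulls precede the segment. Hence the expected number of observed pulls of $G_j$ in the segment is at least $a_jn/(1600\kappa)$.

Let $f_{m,j}$ be the $P$-expectation of the following quantity: the fraction of agent $m$'s next $n$ pulls after $T_q$ that lie in $G_j$, counted only if $F$ occurs and $m$ makes no contact during those pulls. A silent agent cannot see the schedule, so $f_{m,j}$ does not depend on $S$, and $\sum_jf_{m,j}\le1$. Agent $m$ makes a contact during those pulls with conditional probability at most $p_m$. Therefore
$$\sum_{m\in S}\big(f_{m,j}+\mathbb E_P[\mathbf 1_Fp_m]\big)\ge\frac{a_j}{1600\kappa}.$$
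Averaging over all $S$ of size $a_j$, and then over the $w$ values of $j$, gives
$$\frac1w+\frac{16B}{MW}\ge\frac1{1600\kappa}.$$
Thus $B\ge MW/(51200\kappa)\ge cM\log K$. Together with (6), this proves Theorem 3. ∎

### D.4 Proofs of the Lemmas

*Proof of Lemma 4.* Raise arm 2 to $\Delta$ and keep the same scheduling rule. The first $t^*$ rounds have divergence at most $2\Delta^2t^*=\ell/50$. By (5), arm 1 is output by round $t^*$ with $P$-probability less than $1/20$. So with probability at least $2/5$, we have $t^*<\tau<\infty$ and $\mathcal C(\tau)\le B$. In particular $B\ge1$.

Let $Z_\beta$ indicate a contact in block $\beta$. Its conditional law gives $\mathbb E[e^{-Z_\beta}\mid\text{past}]\le e^{-p_\beta/2}$. Hence $\exp\sum_\beta(p_\beta/2-Z_\beta)$ has mean at most 1, and its exponent exceeds 3 with probability less than $1/20$.

So with probability at least $1/3$, the sum of $p_\beta$ over all windows is at most $2B+6\le8B$. On that event, at least half of the windows have sum at most $16B/W$. Averaging over the windows finishes the proof. ∎

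*Proof of Lemma 5.* Let $V=dQ/dP$, so that $\mathbb E_PV^j=e^{j(j-1)\zeta/2}$. Let $q=Q(Z=1)$. By Cauchy–Schwarz, $q\le\sqrt p\,e^{\zeta/2}$.

If $q>1/2$, data processing gives $\mathrm{KL}(P_Y\|Q_Y)\le\zeta/2\le\zeta e^{\zeta/2}\sqrt p$.

Otherwise let $x=\mathbb E_P[Z(1-V)^2/V]$. By Cauchy–Schwarz, $(p-q)^2=(\mathbb E_P[Z(1-V)])^2\le qx$. Hence
$$\mathrm{KL}(P_Y\|Q_Y)\le\chi^2(P_Y\|Q_Y)=x+\frac{(p-q)^2}{1-q}\le\frac{x}{1-q}\le2x .$$
Finally,
$$x^2\le p\,\mathbb E_P(V-2+V^{-1})^2=p\,(e^\zeta-1)^2(e^\zeta+2)\le3p\zeta^2e^{3\zeta}.$$
Since $2\sqrt3\le4$, the lemma follows. ∎

## E AUXILIARY LEMMAS

**Lemma 6 (Standard inequalities).**

*(a) If $\xi_t$ is conditionally $1$-sub-Gaussian and $c_t$ is predictable with $\sum_tc_t^2\le\nu$, then $\mathbb P(\sum_tc_t\xi_t\ge x)\le e^{-x^2/(2\nu)}$ for $x>0$.*

*(b) (Chernoff.) A binomial variable with mean $m$ is below $m/2$ with probability at most $e^{-m/8}$.*

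*(c) (Berry–Esseen.) Take $b$ i.i.d. variables with variance $\nu^2>0$ and third absolute central moment $\rho$. The distribution function of their standardized sum is within $\rho/(\nu^3\sqrt b)$ of the standard normal one.*

*(d) (Change of measure; see Kaufmann et al., 2016.) For any event $E$, $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$. If two unit-variance Gaussian instances differ by $x$ in the mean of one arm, the divergence of the run up to a bounded stopping time is $x^2/2$ times the expected number of pulls of that arm under $P$.*

*(e) For the same two instances and any event $E$ determined by the first $n$ rounds, $P(E)^2\le Q(E)\,\mathbb E_Q(dP/dQ)^2\le Q(E)\,e^{nx^2}$.*
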